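\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\HS}{\mathrm{HS}}
\title{The Second-Order Null Distribution of Break Point Tests for Functional Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\setlength\parindent{0pt}
\setlength{\parskip}{0.7em}

\begin{abstract}
Brain recordings are often cut into zero-mean trajectories, and a break in their covariance function is tested with a fully functional cumulative sum (CUSUM) statistic. Critical values come from a limit law with infinitely many unknown eigenvalues. We find the leading term of the error of this approximation. For weakly dependent data in an infinite-dimensional Hilbert space, the null distribution equals its limit plus an explicit term of order $N^{-1/2}$, up to a polynomially smaller remainder. No Cram\'er or non-lattice condition is needed. The term is an average of overshoot constants of one-dimensional projections of the data. Estimating the eigenvalues does not affect the size at this order, whereas discarding them inflates it in proportion to their sum. The expansion yields a data-driven test whose size error is of smaller order than $N^{-1/2}$.
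\end{abstract}

\section{Introduction}
Structural breaks in functional data need not appear in the mean. Local field potentials, for instance, oscillate around zero both before and after a stroke. For such signals, Jiao, Frostig and Ombao (2020) proposed a CUSUM test for the complete covariance function. They approximated its limit law with $D_\rho$ estimated eigenvalues, and bounded the error by a truncation term plus an estimation term that grows with $D_\rho$. The question behind that analysis is how far the size of the test is from its nominal level, and how the gap can be removed. This paper addresses that question.

The limit law of fully functional CUSUM statistics is well understood; see Berkes et al.~(2013), Sharipov et al.~(2016) and Aue et al.~(2018). Mies and Steland (2023) coupled dependent partial sums in dimension $d$ with Gaussian ones, at rates approaching $(d/N)^{1/6}$. Kutta and Kokoszka (2025) obtained a polynomial Prokhorov rate for functional partial sums. Jirak (2018) proved optimal Berry--Esseen bounds for the norm of a single sum. These results bound the error but do not identify it.

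There are also exact results for boundary crossing in finite dimension. Nagaev (1970) established the rate $N^{-1/2}$ for scalar random walks. Siegmund (1979, 1985) identified the next term as a shift of the boundary by the mean overshoot, and Fuh (1997) treated Markov random walks. Gobet and Menozzi (2010) found the corresponding correction for Euler schemes of diffusions. We know of no such expansion in infinite dimension, or under the general weak dependence used in functional time series analysis.

Three difficulties arise. The CUSUM process contains the full sample mean, so its exit times are not stopping times. Brownian motion in Hilbert space is not uniformly elliptic, so the usual boundary estimates fail. Finally, the data may be discrete. Our contributions are as follows.
\begin{itemize}
\item We prove a two-term expansion of the null distribution (Theorem~\ref{th1}). The main new tool is an approximate exchangeability property of weakly dependent sequences, which restores optional stopping.
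\item We find the leading effect on the size of discarding eigenvalues (Theorem~\ref{th2}), and show that estimating them has no effect of order $N^{-1/2}$ (Theorem~\ref{th3}(a)).
\item We construct a feasible test of size $\alpha+O(N^{-1/2-c})$ for some $c>0$ (Theorem~\ref{th3}(b)).
\end{itemize}

Section~\ref{s2} gives the setting, Section~\ref{s3} states the results, and Section~\ref{s4} discusses their scope. All proofs are in the supplementary material that follows.

\section{Preliminaries}\label{s2}
Let $Y_1,\ldots,Y_N$ be zero-mean random functions. Under the null hypothesis they form a stationary sequence with covariance function $C$, and we set $X_i(t,s)=Y_i(t)Y_i(s)-C(t,s)$. These are elements of the Hilbert space of symmetric square integrable kernels. Our results hold for centered stationary sequences in any infinite-dimensional separable Hilbert space $(H,|\cdot|)$, so they also cover tests for the mean. Put
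$$S_k=\sum_{i=1}^kX_i,\qquad t_k=\frac kN,\qquad U_k=\frac{S_k-t_kS_N}{\sqrt N},\qquad M_N=\max_{k\le N}|U_k|.$$
The CUSUM statistic is $M_N^2$, and it does not depend on the centering by $C$.

Let $\Sigma=\sum_{l\in\mathbb Z}E(X_0\otimes X_l)$ be the long-run covariance operator, with eigenvalues $\rho_1\ge\rho_2\ge\cdots$ and eigenfunctions $\psi_d$. Let $P_d$ be the projection on $\psi_1,\ldots,\psi_d$, and put $\sigma(y)=\langle\Sigma y,y\rangle^{1/2}$. We write $\|\cdot\|_p$, $\|\cdot\|_{\HS}$ and $\|\cdot\|_{\tr}$ for the $L^p$, Hilbert--Schmidt and trace norms.

\begin{assumption}\label{a1}
$X_i$ is a fixed measurable function of $(\epsilon_i,\epsilon_{i-1},\ldots)$, where the $\epsilon_i$ are i.i.d.~uniform variables. All moments of $|X_0|$ are finite, and $\vartheta_m=\|X_0-E(X_0\mid\epsilon_{-m+1},\ldots,\epsilon_0)\|_2$ decays faster than every power of $m$.
\end{assumption}

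\begin{assumption}\label{a2}
$\Sigma$ is injective, and $E|X_0-P_dX_0|^2=O(d^{-\gamma_0})$ for some $\gamma_0>0$.
\end{assumption}

For independent data, the last condition says that $\sum_{j>d}\rho_j$ decays at some polynomial rate.

Let $B$ be a Brownian bridge in $H$ with covariance $\Sigma$. The limit law of $M_N$ is $F(x)=P(\sup_t|B_t|\le x)$. Fix $x>0$, and let $\tau$ be the first time that $|B|$ reaches $x$. Let $v(t,y)$ be the probability that the bridge, started from $y$ at time $t$, stays in the closed ball of radius $x$ until time 1. Lemma~\ref{l1} shows that $v$ is smooth. With $\D$ denoting differentiation in $y$, define a positive measure on times and unit vectors by
$$\mu_x(f)=E\big[\,|\D v(\tau,B_\tau)|\,f(\tau,B_\tau/x);\ \tau<1\big].$$
It depends only on $\Sigma$ and $x$. We shall see that $\mu_x(1)=F'(x)>0$.

\section{Main results}\label{s3}
\subsection{Expansion of the null distribution}
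For a unit vector $\nu$, put $s_k=\langle\nu,S_k\rangle$ and $\bar s_n=\max_{0\le k\le n}s_k$. The overshoot constant in direction $\nu$ is
\begin{equation}\label{kap}
\kappa(\nu)=\lim_{n\to\infty}\kappa_n(\nu),\qquad \kappa_n(\nu)=\frac{E(\bar s_ns_n-\bar s_n^2/2)}{E\bar s_n}.
\end{equation}
For Brownian motion the numerator is the mean of an Az\'ema--Yor martingale, and is zero.

\begin{theorem}\label{th1}
Under Assumptions \ref{a1} and \ref{a2}, the limit \eqref{kap} exists for every $\nu$, and $\mu_x(|\kappa|)<\infty$. There is $c>0$ such that, uniformly for $x$ in compact subsets of $(0,\infty)$,
$$P(M_N\le x)=F(x)+\frac{\mu_x(\kappa)}{\sqrt N}+O(N^{-1/2-c}).$$
If the $X_i$ are independent, then $\kappa(\nu)=EZ_\nu^2/(2EZ_\nu)$, where $Z_\nu$ is the first strict ascending ladder height of $(s_k)$. In that case $\mu_x(\kappa)>0$.
\end{theorem}

\begin{remark}
Thus the error of the limit law is $O(N^{-1/2})$, and this order is exact for every independent sequence satisfying the assumptions. There is no separate skewness term, because the ball is symmetric. There is no lattice term, because the dimension is infinite. The latter phenomenon is known for quadratic forms of a single sum (G\"otze, 1979; Bentkus and G\"otze, 1997).
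\end{remark}

\subsection{Selection of $\rho_d$'s}
Fix $\alpha\in(0,1)$, and let $x=F^{-1}(1-\alpha)$ for the rest of this section. We use a slightly weaker form of the eigenvalue condition of Jiao et al.~(2020).

\begin{assumption}\label{a3}
$\rho_d=d^{-\gamma+o(1)}$ for some $\gamma>1$.
\end{assumption}

\begin{theorem}\label{th2}
Let Assumptions \ref{a1}--\ref{a3} hold. Take $D_\rho=\lceil N^\beta\rceil$ with $\beta>0$, and put $\bar\rho=\sum_{d>D_\rho}\rho_d$. If $x_N$ is the $(1-\alpha)$-quantile of $\sup_t|P_{D_\rho}B_t|$, then
$$P(M_N>x_N)=\alpha+\frac{\mu_x\big(t(1-t)\big)}{2x}\,\bar\rho-\frac{\mu_x(\kappa)}{\sqrt N}+o\big(\bar\rho+N^{-1/2}\big).$$
\end{theorem}

\begin{remark}
Truncation always raises the size. For independent data the overshoot lowers it, and the two effects have the same polynomial order when $\beta=1/(2\gamma-2)$.
\end{remark}

\subsection{Estimation of $\rho_d$'s and a corrected test}
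Let $\widehat\Sigma$ be the sum of the sample autocovariance operators of $(X_i)$ over the lags $|l|\le\ell$. The bandwidth satisfies $\ell=N^{o(1)}$ and $\sum_{l>\ell}\vartheta_l=O(N^{-1})$. Under geometric dependence one can take $\ell=\lceil\log^2N\rceil$. The data may be centered by the overall mean, or by the two segment means at an estimated change point.

The operator $\widehat\Sigma$ has finite rank but may have negative eigenvalues. We use $\widetilde\Sigma=(\widehat\Sigma-\varsigma I)_+$, where $\varsigma\ge0$ is chosen so that $\tr\widetilde\Sigma=(\tr\widehat\Sigma)_+$. Given the data, let $B^*$ be a bridge with covariance $\widetilde\Sigma$.

To estimate $\kappa$, subtract the sample mean and cut the data into consecutive runs of length $n=\lceil N^{1/10}\rceil$. Define $\hat\kappa(\nu)$ by replacing both expectations in $\kappa_n(\nu)$ with averages over the runs, and replacing the denominator by 1 if it is smaller than 1. Let $\hat x$ and $\hat x^{\rm cor}$ be the conditional $(1-\alpha)$-quantiles of
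$$\sup_{0<t<1}|B_t^*|\qquad\text{and}\qquad\sup_{0<t<1}\Big\{|B_t^*|-N^{-1/2}\hat\kappa\big(B_t^*/|B_t^*|\big)\Big\},$$
respectively.

\begin{theorem}\label{th3}
Under Assumptions \ref{a1}--\ref{a3}, there is $c>0$ such that
\begin{itemize}
\item[(a)] $P(M_N>\hat x)=\alpha-N^{-1/2}\mu_x(\kappa)+O(N^{-1/2-c})$;
\item[(b)] $P(M_N>\hat x^{\rm cor})=\alpha+O(N^{-1/2-c})$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (a) is the same expansion as for the true quantile $x$. As far as size is concerned, all estimated eigenvalues can therefore be kept at no cost of order $N^{-1/2}$.
\end{remark}

\section{Conclusion and Future Work}\label{s4}
To leading order, the size error of the functional CUSUM test has two sources: the discarded eigenvalues and the overshoot. Both can be removed using the data.

The results have several limitations. Assumption~\ref{a1} is stronger than what the limit theorem requires, and the exponent $c$ given by the proof is small. In the covariance problem the mean of the curves is taken as known. Theorem~\ref{th2} isolates truncation by using the true eigenvalues. Weaker moment conditions, the true order of the remainder, and the finite-sample performance of the corrected test remain to be studied.

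\appendix
\section{Supplementary material: proofs}
By rescaling we take $x=1$ and write $\mu=\mu_1$. All constants are uniform over scale factors in a compact subset of $(0,\infty)$. The letters $C$ and $c$ denote positive constants that may change from line to line. The generator of the bridge is
$$\mathcal Af=\partial_tf-\frac{\D f[y]}{1-t}+\frac12\D^2f[\Sigma],\qquad\text{where }\D^2f[A]=\tr(A\,\D^2f).$$
We follow $v$ along the CUSUM path until a smoothed exit time, evaluate the overshoot at that time, and then remove the smoothing.

\subsection{Regularity of $v$}
Let $\nabla^j$ denote the $j$th space-time derivative, normed as a multilinear form. The next proof uses the classical method of tangential derivatives and barriers (cf.~Kohn and Nirenberg, 1967; Lieberman, 1996), with a weight that makes it dimension-free.

\begin{lemma}\label{l1}
The function $v$ is smooth on $[0,1)\times\{|y|\le1\}$, is even in $y$, vanishes for $|y|=1$, and satisfies $\mathcal Av=0$. Put $p_j=2j(j+1)$. For $j\ge1$ and $d\ge2p_j+2$,
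$$\|\nabla^jv\|\le C_{j,d}(1-t)^{-2j}|P_dy|^{-p_j},\qquad\text{and}\qquad\|\nabla^jv\|\le C_{j,d}\ \text{ if }|y|\le3/4.$$
Moreover $\D^2v=\lambda I+K$, where $|\lambda|+\|K\|_{\tr}$ obeys the bounds for $j=2$.
\end{lemma}

\begin{proof}
First let $H=\mathbb R^n$ with $n\ge d$. Constants will not depend on $n$. Put $s=1/(1-t)$ and $u(s,sy)=v(t,y)$. Let $W$ be Brownian motion with covariance $\Sigma$. For $z=(s,y)$, $u(z)$ is the probability that $Z_q=(s+q,y+W_q)$ never leaves the cone $\{|y|\le s\}$. Thus $\mathcal Hu=0$, where $\mathcal H=\partial_s+\frac12\tr(\Sigma\D^2)$.

We work on $s\ge1$. By the Schauder estimates, the derivatives of $u$ are bounded up to the boundary, with bounds that may depend on $n$, and they tend to zero as $s-|y|\to\infty$. Hence, with $\tau$ denoting the exit time of $Z$ in this proof,
\begin{equation}\label{rep}
\nabla^ju(z)=E_z[\nabla^ju(Z_\tau);\tau<\infty].
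\end{equation}

\emph{The weight.} Let $w(z)=s/|P_dy|\ge1$. For $2p\le d-2$ and every $A$,
\begin{equation}\label{wt}
E_z[w(Z_\tau)^p;\tau<\infty]\le Cw(z)^p,\qquad\text{and it is}\ \le C_As^{-A}\ \text{ if }|y|\le3s/4.
\end{equation}
Indeed, exit requires $|W_\tau|\ge\tau+s-|y|$, so $P(T<\tau\le2T)\le C_q\{\sqrt T/(T+s-|y|)\}^q$ for all $q$. Also $|\Sigma^{-1/2}P_d(y+W)|^{-2p}$ is a nonnegative supermartingale, with mean at most $CT^{-p}$ at time $T$. The first bound follows by Cauchy--Schwarz. For the second, sum $(s+2T)^pT^{-p/2}P(T<\tau\le2T)^{1/2}$ over dyadic $T$.

\emph{A boundary estimate.} Fix $z_0=s_0(1,\nu)$ with $|\nu|=1$. Put $w_0=w(z_0)$ and $\sigma=\sigma(\nu)\ge c/w_0$. For $\eta\le cw_0^{-2}$, let $\mathcal O$ be the part of the cone with $s\ge s_0$ and $|z-z_0|\le\eta$. If $c$ is small, then $\eta\le\sigma^2/4$ and $w\le2w_0$ on $\mathcal O$.

Suppose that $f$ vanishes on the boundary of the cone, and that $|f|\le A_0$ and $|\mathcal Hf|\le A_1$ on $\mathcal O$. The function $q=s-\langle\nu,y\rangle$ lies in $[0,2\eta]$ on $\mathcal O$, and $\mathcal H(2\eta q-q^2)\le-\sigma^2/2$. The maximum principle gives
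$$|f(z)|\le A_0\eta^{-2}|z-z_0|^2+C\sigma^{-2}(A_1+A_0\eta^{-2})(2\eta q-q^2).$$
Therefore $|\nabla f(z_0)|\le C\sigma^{-2}(\eta A_1+A_0/\eta)$.

A unit tangent vector at $z_0$ has the form $e_0(1,\nu)+(0,e)$ with $e\perp\nu$. It is the value at $z_0$ of the linear vector field
$$(s,y)\mapsto s_0^{-1}\big\{e_0(s,y)+(0,\langle\nu,y\rangle e-\langle e,y\rangle\nu)\big\},$$
which is everywhere tangent to the boundary. Apply $j-1$ such fields to $u$, and call the result $f$. The commutator of $\mathcal H$ with a field $z\mapsto\Lambda z$ maps $g$ to $\nabla g[\Lambda(1,0)]+\sum_k\rho_k\nabla^2g[\Lambda\psi_k,\psi_k]$. So we can take $A_0=Cm_{j-1}$ and $A_1=Cm_j$, where $m_j=\sup_{\mathcal O}\max_{i\le j}\|\nabla^iu\|$.

Let $k_i$ be the supremum of $|\nabla^ju(z_0)|$ over $i$ arguments equal to $(0,\nu)$ and $j-i$ unit tangent arguments. We have shown that $k_0+k_1\le C\sigma^{-2}(\eta m_j+m_{j-1}/\eta)$. Now differentiate $\mathcal Hu=0$ in $j-2$ directions, and split each $\psi_k$ into its components along and orthogonal to $\nu$. This gives $\sigma^2k_i\le C(k_{i-1}+k_{i-2}+m_{j-1})$ for $i\ge2$. Thus
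\begin{equation}\label{bd}
\|\nabla^ju(z_0)\|\le Cw_0^{2j}(\eta m_j+m_{j-1}/\eta).
\end{equation}

\emph{Induction.} Let $\Gamma_j=\sup_zw(z)^{-p_j}\max_{i\le j}\|\nabla^iu(z)\|$. This is finite, and $\Gamma_0\le1$. Take $\eta=\varepsilon w_0^{-2j}$ in \eqref{bd}. Since $p_j=p_{j-1}+4j$, \eqref{rep} and \eqref{wt} give $\Gamma_j\le C(\varepsilon\Gamma_j+\Gamma_{j-1}/\varepsilon)$. For small $\varepsilon$ we get $\Gamma_j\le C\Gamma_{j-1}$. Changing variables costs a factor $Cs^{2j}$, which proves the first bound. The second follows from \eqref{rep} and the second part of \eqref{wt}.

Differentiating $u=0$ twice along great circles shows that $\D^2u(z_0)-s_0^{-1}\D u(z_0)[\nu]I$ vanishes as a form on $\nu^\perp$. It therefore has rank at most two. Averaging by \eqref{rep} gives the decomposition of the Hessian.

In infinite dimension, the functions $v_n(t,P_ny)$ associated with $P_nB$ decrease to $v(t,y)$. Their derivatives of every order are locally bounded, uniformly in $n$. Hence all directional derivatives converge and $v$ is smooth. The bounds, the equation and the decomposition pass to the limit.
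\end{proof}

Fix $a\in(0,1/200)$, to be made small in Lemma~\ref{l6}, and put $r=\lceil5/a\rceil$. We extend $v$ across the sphere by Hestenes' reflection. Choose $c_1,\ldots,c_{r+3}$ with $\sum_ic_i(-i)^j=1$ for $0\le j\le r+2$. Set $v(t,(1+\eta)\nu)=\sum_ic_iv(t,(1-i\eta)\nu)$ for small $\eta>0$, and apply a smooth radial cutoff. The extension is even, bounded and $C^{r+2}$. The bounds and the Hessian decomposition persist, since the reflections are radial. Outside the ball, $\mathcal Av$ vanishes to second order at the sphere.

\subsection{Reduction and typical paths}
A quantity is \emph{negligible} if it is $O(N^{-A})$ for every $A$. An event holds with overwhelming probability (w.o.p.) if its complement has negligible probability. We write $\xi\prec z$, or $\xi=O_\prec(z)$, if $|\xi|\le N^\varepsilon z$ w.o.p.~for each $\varepsilon>0$. We write $\xi\succ z$ if $\xi\ge N^{-\varepsilon}z$ w.o.p.~for each $\varepsilon>0$. These statements are uniform in all indices.

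Truncate $X_i$, take its conditional expectation given $\epsilon_{i-m+1},\ldots,\epsilon_i$, and center it. By Assumption~\ref{a1}, this can be done with $m=N^{o(1)}$ so that the new variables are bounded by $m$ and the $L^2$ error is negligible. The long-run covariance changes negligibly in trace norm. From now on $X_i$ denotes the new variable, while $\Sigma$, $\kappa_n$ and $\kappa$ keep their meaning. We may enlarge $m$ within $N^{o(1)}$. Put $L=rm$.

\begin{prop}\label{p1}
Let $h_1,\ldots,h_N$ be obtained by applying one real function to $(\epsilon_{i-m+1},\ldots,\epsilon_i)$, with $Eh_i=0$ and $|h_i|\le m$. Let $h_0\in[-m,m]$ be a constant, and put $h=h_0+N^{-1/2}\sum_{i=1}^Nh_i$. Then
$$P(M_N\le1+N^{-1/2}h)=F(1)+N^{-1/2}\{\mu(\kappa)+h_0\mu(1)\}+O(N^{-1/2-c}).$$
\end{prop}

By varying $h_0$, the conclusion is unaffected if $M_N$ or the threshold changes by $O_\prec(N^{-1/2-c})$. In particular it holds for the original data, and gives the expansion in Theorem~\ref{th1}.

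We first bound characteristic functions by conditioning on separating innovations, as in Berkes et al.~(2014). Put $b=\lceil N^a\rceil$. In a block of $b$ consecutive indices, call the first $b-m+1$ innovations \emph{free}. Let $\Delta$ be the change in the block sum of the $X_i$ when its free innovations are resampled, and set
$$\mathfrak d(y)=\|1-e^{\mathrm i\langle y,\Delta\rangle}\|_2.$$
This function is even and subadditive. We have $|\Delta|\le2mb$. Up to an error of norm $4m^2$, $\Delta$ is the difference of two independent sums of $b-2m+2$ terms. Hence
\begin{equation}\label{d1}
\mathfrak d(y)^2\ge cb\,\sigma(y)^2-Cm^4|y|^2\qquad\text{for }|y|\le1/(mb).
\end{equation}
Let $V$ be a linear combination of the $X_i$ with coefficient 1 on an interval of $p\ge4b$ indices. Conditionally on the innovations outside that interval,
\begin{equation}\label{d2}
|Ee^{\mathrm i\langle y,V\rangle}|\le\exp\{-cp\,\mathfrak d(y)^2/b\}.
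\end{equation}
To see this, cut the interval into blocks and condition on all innovations that are not free. The block sums become independent. The moduli of their conditional characteristic functions are i.i.d.~along the even blocks, with mean square $1-\mathfrak d(y)^2/2$.

Esseen's concentration inequality bounds the probability of a ball of radius $u$ in $\mathbb R^d$ by $C_du^d\int_{|y|\le1/u}|\varphi(y)|\,dy$, where $\varphi$ is the characteristic function. For $p\ge\sqrt N$, fixed $d$ and small $\varepsilon$, it gives the conditional bound
\begin{equation}\label{sb}
\sup_zP\big(|P_dV-z|\le N^{-\varepsilon}\sqrt p\big)\le C_dN^{-\varepsilon d}.
\end{equation}

Define $Q_k=(S_{k+L+1}-S_k)^{\otimes2}-(S_{k+L}-S_k)^{\otimes2}$. Its mean is $\Sigma$, up to a negligible error.

\begin{lemma}\label{l2}
\begin{itemize}
\item[(a)] $|S_k-S_j|\prec\sqrt{k-j}$. Hence there is $J$, with $N^{-o(1)}\le1-t_J\le\log^{-2}N$, such that w.o.p.~$|U_k|\le1/2$ whenever $\min(k,N-k)\le2(N-J)$. We call the other indices \emph{central}.
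\item[(b)] $\sigma(U_k)\succ1$ for central $k$. Within distance $N^{-c}$ of the points $(t_k,U_k)$, the derivatives of $v$ up to order $r+2$, and $|\lambda|+\|K\|_{\tr}$, are $\prec1$. The same holds along $B$.
\item[(c)] The normalized, centered partial sum process of $(X_i,h_i,Q_i,\tr Q_i)$ can be coupled with a centered Gaussian process, with uniform distance $O(N^{-c})$ in $L^2$. Here $Q_i$ carries the Hilbert--Schmidt norm, and the first Gaussian component is Brownian motion with covariance $\Sigma$. The exponent does not depend on $a$.
\item[(d)] Let $\delta=N^{-c}$. Then $P(|\sup_{t\le t'}|B_t|-1|\le\delta)\le C\delta$, uniformly in $t'$. The probability that $|B|$ reaches $1-\delta$ but does not exceed $1+\delta$ within a further time $\delta$ is $\prec\sqrt\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For independent centered vectors in a Hilbert space, bounded by $A$ and with total variance $s^2$, the norm of the sum exceeds $u$ with probability at most $2\exp\{-u^2/(2s^2+2Au/3)\}$ (Pinelis, 1994). Apply this to $m$ interlaced subsequences.

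(b) For central $k$, the coefficient of $X_i$ in $U_k$ is constant on the longer side of $k$, with modulus $N^{-1/2-o(1)}$. Apply \eqref{sb} with $d$ large, a union bound, and Lemma~\ref{l1}. For $B$, use a fine grid and the modulus of continuity.

(c) Theorem 3.1 of Mies and Steland (2023) applies to a stationary sequence in dimension $d'\le N$ whose $L^4$ norm is at most $\Theta$ and whose $L^4$ physical dependence coefficients are at most $\Theta(j\vee1)^{-3}$. It couples the normalized partial sums with Gaussian ones having the long-run covariance, with uniform $L^2$ error $C\Theta\sqrt{\log N}(d'/N)^{1/10}$. Apply it after replacing $X_i$ and $Q_i$ by $P_dX_i$ and $P_dQ_iP_d$, with $d=\lceil N^{1/4}\rceil$ and $\Theta=N^{o(1)}$. The discarded summands have $L^2$ norm $O(N^{-c})$ by Assumption~\ref{a2}, and Doob's inequality on interlaced subsequences controls their sums. The negligible change of covariance is removed by the Powers--St\o rmer inequality $\|A^{1/2}-A'^{1/2}\|_{\HS}^2\le\|A-A'\|_{\tr}$.

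(d) The distribution function of $\sup_{t\le t'}|B_t|$ is log-concave, as Gaussian measures are. It is at least $F(1/4)>0$ at $1/4$, so it is uniformly Lipschitz on $[1/2,\infty)$. For the second claim, project $B$ on its direction at the hitting time of $1-\delta$. The projection evolves as a Brownian motion with variance rate $\succ1$ and drift $\prec1$. Apply the reflection principle.
\end{proof}

A random variable that does not depend on $N$ and is $\prec1$ has all moments. This applies to the bounds along $B$ in (b). Inside expectations along $U$, we set derivatives of $v$ to zero where their norm exceeds $N$. Events of negligible probability then contribute negligibly.

\subsection{The overshoot constant}
Fix a unit vector $\nu$ with $\sigma=\sigma(\nu)\ge1/N$, and consider the walk $s_k=\langle\nu,S_k\rangle$ for all $k\ge0$. It is almost surely unbounded above. For $y\ge0$, put
$$\pi_y=\min\{k:s_k>y\},\qquad\omega(y)=s_{\pi_y+2L}-y.$$

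\begin{lemma}\label{l3}
\begin{itemize}
\item[(a)] There is a number $\kappa^{(N)}(\nu)\prec1$ such that $\int_y^{y+w}(\omega-\kappa^{(N)})\prec1+\sqrt w$, simultaneously for $0\le y,w\le N^2$.
\item[(b)] Suppose $\sigma\ge N^{-o(1)}$. The number of strict record values of the walk in $[y,y+1]$ is $\prec1$. For $n=\lceil N^{2/5}\rceil$, we have $\inf_zn^{-1}\sum_{l\le n}|s_l-z|\succ N^{1/10}$.
\item[(c)] The limit \eqref{kap} exists, and $|\kappa|\le C\sigma^{-C}$. For $n,N\ge C\sigma^{-2}$,
$$|\kappa_n-\kappa|\le C\sigma^{-C}n^{-1/5},\qquad|\kappa^{(N)}-\kappa|\le C\sigma^{-C}N^{-1/5}.$$
If $\sigma(\nu')\ge\sigma$, then $|\kappa(\nu)-\kappa(\nu')|\le C\sigma^{-C}|\nu-\nu'|^{1/5}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $(\mathcal F_k)$ be the filtration of the innovations. The increments after time $\pi_y+m$ form a copy of the walk that is independent of $\mathcal F_{\pi_y}$. Let $\omega'$ be its overshoot function. We have $|\omega|\le Cm^2$ and $|s_{\pi_y+m}-y|\le2m^2$. Also $\omega(z)=\omega'(z-s_{\pi_y+m})$ for $z>y+2m^2$. With $A(w)=E\int_0^w\omega$, it follows that
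$$E\Big[\int_y^{y+w}\omega\ \Big|\ \mathcal F_{\pi_y}\Big]=A(w)+O(m^4).$$
Thus the continuous function $A$ is additive up to $O(m^4)$. So $\lim_j2^{-j}A(2^jw)$ is linear in $w$, and $A(w)=\kappa^{(N)}w+O(m^4)$.

The variable $\omega(z)$ is $\mathcal F_{\pi_{z'}}$-measurable when $z'\ge z+Cm^2$. The Doob martingale of $\int_y^{y+w}\omega$ along $\mathcal F_{\pi_y},\mathcal F_{\pi_{y+1}},\ldots$ therefore has increments $O(m^4)$. Apply Azuma's inequality and a union bound over integer $y$ and $w$.

(b) For the original sequence, $Es_n^2=n\sigma^2+O(1)$ and $\|\max_{k\le n}|S_k|\|_4\le C\sqrt n$ (Mies and Steland, 2023, Theorem 3.2). By the H\"older and Paley--Zygmund inequalities,
\begin{equation}\label{pz}
Es_n^+\ge c\sigma^3\sqrt n,\qquad P(s_n\ge c\sigma^3\sqrt n)\ge c\sigma^6\qquad(n\ge C\sigma^{-2}).
\end{equation}
These bounds transfer to the truncated sequence for $n\le N$. So after any stopping time, the walk rises by more than 1 within $N^{o(1)}$ steps with conditional probability at least $N^{-o(1)}$. This proves the first claim.

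For the second, put $p=\lceil\sqrt n\rceil$. Then $2\sum_l|s_l-z|\ge\sum_{l\le n-p}|s_{l+p}-s_l|$. Apply Hoeffding's inequality, along interlaced subsequences, to the indicators of $\{s_{l+p}-s_l\ge c\sigma^3\sqrt p\}$.

(c) For $k\le n$, the increment $s_{n+2L}-s_{k+2L}$ is centered and independent of $\{\pi_y=k\}$. Integrating over $y$ and using (a), we get for $n\le N$
$$E(\bar s_ns_{n+2L}-\bar s_n^2/2)=E\int_0^{\bar s_n}\omega=\kappa^{(N)}E\bar s_n+O(N^{o(1)}n^{1/4}).$$
Replacing $s_{n+2L}$ by $s_n$ costs $N^{o(1)}$, as one sees by comparing $\bar s_n$ with $\bar s_{n-m}$. By \eqref{pz}, $|\kappa_n-\kappa^{(N)}|\le C\sigma^{-C}N^{-1/5}$ for $N/2\le n\le N$. Summing over dyadic $N$ proves convergence and both rates. Taking $n\asymp\sigma^{-2}$ bounds $|\kappa|$. Finally $|\kappa_n(\nu)-\kappa_n(\nu')|\le C\sigma^{-C}\sqrt n\,|\nu-\nu'|$, and we take $n\asymp\sigma^{-2}|\nu-\nu'|^{-1}$.
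\end{proof}

Lemmas \ref{l2}(b) and \ref{l3}(c) give $\mu(|\kappa|)<\infty$. For independent data, the identity in (c) holds for the original variables and with no lag. It shows that the numerator of $\kappa_n$ is half the expected sum of squared ladder heights up to time $n$. The denominator is the expected sum of these heights. Including the next ladder height changes both by $O(n^{1/4})$, so Wald's identity gives $\kappa=EZ_\nu^2/(2EZ_\nu)$.

\subsection{Optional stopping for the CUSUM process}
Write $\mathbf S=\sum_{i=1}^N(X_i,h_i)$. The next lemma says that a smooth function of the past and of $\mathbf S$ cannot distinguish two future positions.

\begin{lemma}\label{l4}
Let $V_i=V(\epsilon_{i-m+1},\ldots,\epsilon_{i+l})$ have norm at most $N^{o(1)}$. Let $\Psi=\Psi(X_1,\ldots,X_k,\mathbf S)$ be a linear functional with polynomially bounded norm. Suppose that its $r$th derivative in the last argument is $\prec N^{-ar}$ within distance $16rm^2$ of $\mathbf S$. If $i\ge k+L$ and $i+l+2L\le i'\le N+1-l-L$, then
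$$E\,\Psi[V_i-V_{i'}]=O(N^{-4}).$$
\end{lemma}

\begin{proof}
Let $o_1<\cdots<o_{2r}$ be the points $-rm,\ldots,-2m,-m$ and $l,l+m,\ldots,l+(r-1)m$. Take $e\in\{0,1\}^{2r}$ with even sum. Exchange $\epsilon_{i+o}$ and $\epsilon_{i'+o}$ for every $o$ such that $\sum_{q:o_q<o}e_q$ is odd. This preserves the joint law and leaves $X_1,\ldots,X_k$ unchanged. It multiplies $V_i-V_{i'}$ by $(-1)^{e_1+\cdots+e_r}$.

A window of $m$ consecutive offsets contains at most one pair $\{o_q,o_q+1\}$. Unless it contains such a pair with $e_q=1$, the two corresponding summands of $\mathbf S$ are unchanged or interchanged. If it does, their new sum does not depend on the other entries of $e$. Hence $\mathbf S$ becomes $\mathbf S+\sum_qe_q\Delta_q$, where $|\Delta_q|\le8m^2$ and the $\Delta_q$ do not depend on $e$.

Average over all $e$ with even sum. This replaces $\Psi$ in the expectation by
$$4^{-r}\sum_{e\in\{0,1\}^{2r}}\big\{(-1)^{e_1+\cdots+e_r}+(-1)^{e_{r+1}+\cdots+e_{2r}}\big\}\,\Psi\Big(X_1,\ldots,X_k,\mathbf S+\sum_qe_q\Delta_q\Big).$$
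Both parts are sums of $r$th order differences, so this is $\prec N^{-ar}\le N^{-5}$.
\end{proof}

We now construct exit times to which the lemma applies. Put
$$R_i=\tfrac12\sqrt N(|U_i|^2-1)-h,\qquad R^*=\max_iR_i.$$
It suffices to prove Proposition~\ref{p1} for the event $\{R^*\le0\}$. Cut $\{1,\ldots,N\}$ into \emph{segments} $I$ by a uniformly shifted grid of mesh $\lceil N^{3/4}\rceil$. With $\theta=N^{-1/10}$, define the smooth maximum (cf.~Chernozhukov et al., 2013)
$$R_{I,j}=\theta\log\sum_{i\in I,\,i\le j}e^{R_i/\theta}.$$
It is within $\theta\log N$ of the true maximum.

Give each segment an independent copy $G_I$ of $G=G_0+N^a\mathcal N$. Here $\mathcal N$ is standard normal, and $G_0$ is an independent variable with $|G_0|\le2N^{6a}$. The \emph{threshold time} $\zeta$ is the first $j$ with $R_{I,j}>G_I$, where $I$ is the segment containing $j$. Given the data and the grid, its survival function is
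$$\phi_j=\prod_I\chi(R_{I,j}),\qquad\chi(y)=P(G\ge y).$$
An index with $R_j<R_{I,j}-1$ increases the smooth maximum negligibly. Hence w.o.p.~a finite $\zeta$ is central, and $R_\zeta\prec N^{6a}$.

For each fixed $q$, the $q$th derivative of $\phi_j$ in $\mathbf S$ is $\prec N^{-aq}$ on the neighborhood required in Lemma~\ref{l4}. To check this, note that $R_i$ is quadratic in $\mathbf S$, with gradient $\prec1$ and Hessian $O(N^{-1/2})$. Within a segment the gradients differ by $O_\prec(N^{-1/8})=O_\prec(\theta N^{-1/40})$. Subtracting one $R_i$ from all the others in the segment shows that the $q$th derivative of $R_{I,j}$ is $\prec N^{-a(q-1)}$. Next, $|\chi^{(q)}|\le C_q(N^{-a}\log N)^q(1-\chi)$ up to a negligible term. The claim follows from the product rule, because
$$\sum_{\mathcal S}\prod_{I\in\mathcal S}\{1-\chi(R_{I,j})\}\prod_{I\notin\mathcal S}\chi(R_{I,j})=1,$$
where $\mathcal S$ runs over all sets of segments.

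\begin{lemma}\label{l5}
Let $f$ be $v$ or $|y|^2$, and write $f_k=f(t_k,U_k)$. For $j<J$,
$$E\phi_j(f_{j+2L+1}-f_{j+2L})=N^{-1}E\phi_j(\mathcal Af)_{j+L}+O(N^{-3/2-c}).$$
The same holds with $\phi_j$ replaced by a product $\phi_j\phi'_{j-l}$ of two such survival functions, where $0\le l\le\sqrt N$.
\end{lemma}

\begin{proof}
Put $k=j+L$, $A_l=S_{k+l}-S_k$ and $A'=(L+1)A_{L+1}-LA_L$. Taylor's formula gives
\begin{align*}
f_{k+L+1}-f_{k+L}={}&N^{-1}\big(\partial_tf_k+\tfrac12\D^2f_k[\Sigma]\big)+N^{-1/2}\D f_k[X_{k+L+1}-S_N/N]\\
&+\tfrac12N^{-1}\D^2f_j[Q_k-\Sigma]+N^{-3/2}\mathcal R_1+O_\prec(N^{-2}),
\end{align*}
where
\begin{align*}
\mathcal R_1={}&\tfrac16\D^3f_j[A_{L+1}^{\otimes3}-A_L^{\otimes3}]+\tfrac12\D^3f_j[(S_k-S_j)\otimes(Q_k-\Sigma)]\\
&+\partial_t\D f_j[A']-\D^2f_j[A'\otimes S_N/\sqrt N].
\end{align*}
Multiply by $\phi_j$ and take expectations. Apply Lemma~\ref{l4} to $\phi_j\D f_k$ and to $\phi_j\D^2f_j$. It lets us replace $X_{k+L+1}$ and $Q_k$, outside $\mathcal R_1$, by the averages $\bar X$ and $\bar Q$ of $X_i$ and $Q_i$ over $j+4L<i\le N-2L$. Let $A''$ be the sum of the other $5L$ variables $X_i$ with $k<i\le N$. Then
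$$\bar X-\frac{S_N}N=-\frac{\sqrt NU_k+A''}{N-k}+O_\prec(N^{-3/2}).$$
The term in $U_k$ supplies the drift in $\mathcal A$. It remains to show that $E\phi_j\mathcal R=O(N^{-c})$, where
$$\mathcal R=\mathcal R_1-\frac{\D f_j[A'']}{1-t_j}+\frac12\D^2f_j[W],\qquad W=\sqrt N(\bar Q-\Sigma).$$

The short sums in $\mathcal R$ depend on $N^{o(1)}$ innovations. When they are held fixed, $\mathcal R$ is an \emph{odd} function of $(U_j,S_N/\sqrt N,W,\tr W)$, because $f$ is even. Near the observed values this function is $\prec1$, and it is $\frac12$-H\"older with constant $\prec1$. For the last term this follows from $\D^2f[W]=\lambda\tr W+\tr(KW)$. Indeed, in infinite dimension the increments of $\lambda$, and those of $K$ in operator norm, are at most twice those of $\D^2f$. We then apply $\|A\|_{\HS}^2\le\|A\|\,\|A\|_{\tr}$ to increments of $K$.

Recompute $(U,S_N/\sqrt N,W,\tr W)$ after resampling those $N^{o(1)}$ innovations. It changes by $O_\prec(N^{-1/2})$ and becomes independent of the short sums. Couple it with its Gaussian version by Lemma~\ref{l2}(c), keeping this independence. By Lemma~\ref{l2}(d), $\phi_j$ is within $O(N^{-c})$ in $L^1$ of $\mathbf 1\{\sup_{t\le t_j}|B_t|\le1\}$. This indicator is even and the Gaussian law is symmetric. The Gaussian version of $E\phi_j\mathcal R$ is therefore zero, which proves the claim. The product $\phi_j\phi'_{j-l}$ has the same smoothness and the same Gaussian approximation.
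\end{proof}

\subsection{The expansion with random thresholds}
\begin{lemma}\label{l6}
If $a$ is small enough and $|G_0|\le N^{6a}$, then
$$P(\zeta=\infty)=F(1)+N^{-1/2}\{\mu(\kappa)+(h_0+EG)\mu(1)\}+O(N^{-1/2-c}).$$
\end{lemma}

\begin{proof}
\emph{Step 1: stopping.} Sum Lemma~\ref{l5} over $j<J$ with $f=v$. On $\{\zeta>j\}$ we have $(\mathcal Av)_{j+L}\prec N^{12a-1}$. Since $\D v(0,0)=0$, we have $v_{2L}=F(1)+O_\prec(N^{-1})$. Also $1-v_{J+2L}$ is negligible w.o.p. Hence
\begin{equation}\label{st}
P(\zeta=\infty)=F(1)-E[v_{\zeta+2L};\zeta<\infty]+O(N^{-1/2-c}).
\end{equation}

\emph{Step 2: a local walk.} Put $n=\lceil N^{2/5}\rceil$. For central $k$, resample the innovations with indices in $(k-m,k+n+2L]$, and let $\nu_k$ be the direction of the resulting version of $U_k$. It is independent of $X_{k+1},\ldots,X_{k+n+2L}$, and $\sigma(\nu_k)\succ1$. Whenever $|R_k|\le N^{7a}$, Lemma~\ref{l2}(a) gives
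\begin{equation}\label{loc}
R_{k+l}=R_k+\langle\nu_k,S_{k+l}-S_k\rangle+O_\prec(N^{-1/10}),\qquad l\le n+2L.
\end{equation}
Continue this walk with fresh innovations. By a union bound, Lemma~\ref{l3}(a) and (b) hold for all these walks simultaneously. They can therefore be used at any random index $k$.

\emph{Step 3: the thresholds are crossed quickly.} Let $\zeta^-$ and $\zeta^+$ be threshold times with $G_0=-2N^{6a}$ and $G_0=2N^{6a}$, using the same grid and independent thresholds. Then $\zeta^-\le\zeta\le\zeta^+$ w.o.p. For $0\le l\le n$ put $\zeta_l=\min(\zeta^+,\zeta^-+l)$.

Sum Lemma~\ref{l5} with $f=|y|^2$ for $\zeta_l$ and for $\zeta_0$, and subtract. Since $\mathcal Af\prec1$ and $n\le\sqrt N$, we get $E[R_{\zeta_l};\zeta^-<\infty]\prec N^{6a}$. The positive part of $R_{\zeta_l}$ is $\prec N^{6a}$, so also $E[|R_{\zeta_l}|;\zeta^-<\infty]\prec N^{6a}$. On $\{\zeta^+>\zeta^-+n\}$, the average of $|R_{\zeta_l}|$ over $l$ is $\succ N^{1/10}$, by \eqref{loc} and Lemma~\ref{l3}(b). Thus
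$$P(\zeta^-<\infty,\ \zeta^+>\zeta^-+n)\prec N^{6a-1/10}.$$
Let $\mathcal E$ be the event that $\zeta^-<\infty$, that $\zeta^+\le\zeta^-+n$, and that $\zeta^-$ and $\zeta^+$ lie in one segment.

We need to control the last requirement, although $\zeta^-$ depends on the grid. Let $k_0$ be the first index with $R_{k_0}>0$, which does not depend on the grid. W.o.p.~$\zeta^-\le k_0\le\zeta^+$. A grid point lies within $n$ of $k_0$ with probability $O(nN^{-3/4})$. So $P(\{\zeta^-<\infty\}\setminus\mathcal E)\prec N^{6a-1/10}$. This set contributes $O_\prec(N^{12a-1/10-1/2})$ to \eqref{st}.

\emph{Step 4: averaging over the threshold.} On $\mathcal E$, put $k=\zeta^-$ and $g=|\D v(t_k,U_k)|$. Taylor's formula at the sphere gives
$$v_{\zeta+2L}=-N^{-1/2}g\,(R_{\zeta+2L}+h)+O_\prec(N^{6a-4/5}).$$
Condition on everything except the thresholds of $\zeta$. The event $\mathcal E$ does not involve them. Let $G$ be the threshold of the segment containing $k$, and put $y=G-R_k$. By \eqref{loc}, w.o.p.~$\zeta-k$ lies between the passage times of the local walk over the levels $y-N^{-1/11}$ and $y+N^{-1/11}$.

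By Lemma~\ref{l3}(b), these two times coincide except with conditional probability $O_\prec(N^{-1/11})$. When they do, $R_{\zeta+2L}=G+\omega(y)+O_\prec(N^{-1/10})$. Integrating Lemma~\ref{l3}(a) by parts against the normal density, the conditional mean of $\omega(y)$ is $\kappa^{(N)}(\nu_k)+O_\prec(N^{-a/2})$. Therefore
$$P(\zeta=\infty)=F(1)+N^{-1/2}E\big[g\{EG+h+\kappa^{(N)}(\nu_k)\};\ \zeta^-<\infty\big]+O(N^{-1/2-c}).$$

Now use Lemma~\ref{l2}(c) and (d). Except with probability $O(N^{-c})$, the events $\{\zeta^-<\infty\}$ and $\{\tau<1\}$ agree, and on them $(t_k,U_k)$ is within $N^{-c}$ of $(\tau,B_\tau)$. By Lemmas \ref{l2}(b) and \ref{l3}(c), the expectations of $g$, $g\kappa^{(N)}(\nu_k)$ and $g(h-h_0)$ on this event are within $O(N^{-c_0})$ of their Gaussian counterparts. Here $c_0>0$ does not depend on $a$. The counterparts are $\mu(1)$, $\mu(\kappa)$ and, by symmetry, zero. Choose $a<c_0/7$.
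\end{proof}

\subsection{Proof of Proposition \ref{p1} and Theorem \ref{th1}}
\emph{Step 1: only one segment matters.} Lemma~\ref{l6} with $G_0=3N^{5a}$ and $G_0=-3N^{5a}$ gives
\begin{equation}\label{win}
P(|R^*|\le2N^{5a})\le CN^{5a-1/2}.
\end{equation}
Let $\mathcal T$ be the event that $R^*\le N^{6a}/2$ and that at least two segments contain an index with $R_i\ge-N^{6a}/2$. Let $\Phi_p$ be the value of $\phi_N$ when $G_0$ equals $N^{6a}$ with probability $p$ and $-N^{6a}$ otherwise.

The function $\Phi_p$ is a polynomial in $p$ with nonnegative coefficients. So $(\Phi_0+\Phi_1)/2-\Phi_{1/2}$ is nonnegative, and on $\mathcal T$ it is at least $1/4-o(1)$. The expansion in Lemma~\ref{l6} is affine in $p$. Taking expectations gives
\begin{equation}\label{tie}
P(\mathcal T)=O(N^{-1/2-c}).
\end{equation}
Now take $G=N^a\mathcal N$. Outside $\mathcal T$, $\phi_N=\chi(R^*+O(\theta\log N))$ up to a negligible error. By \eqref{win} and \eqref{tie}, $P(R^*\le G)$ has the expansion of Lemma~\ref{l6}. It remains to compare this probability with $P(R^*\le0)$.

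\emph{Step 2: the last observations provide smoothing.} Let $Z$ be the sum of the last $n_1=\lceil N^{8a}\rceil$ of the $X_i$. Define $U_i^\circ$ and $R_i^\circ$ by setting the last $n_1$ pairs $(X_i,h_i)$ to zero, and let $k$ maximize $R_i^\circ$. These quantities are measurable with respect to $\mathcal F_{N-n_1}$. For central $i$,
$$R_i=R_i^\circ-t_i\langle U_i^\circ,Z\rangle+O_\prec(N^{8a-1/2}),\qquad|Z|\prec N^{4a}.$$
If $|R_k^\circ|>N^{5a}$, the events $\{R^*\le0\}$ and $\{R^*\le G\}$ agree w.o.p. Otherwise, w.o.p.~outside $\mathcal T$, the maximizers of $R$ and $R^\circ$ are central and lie in one segment. Then
$$R^*=R_k^\circ-V+O_\prec(N^{4a-1/8}),\qquad V=t_k\langle U_k^\circ,Z\rangle.$$
Let $\Xi$ be the Kolmogorov distance between the laws of $V$ and $V+G$ given $\mathcal F_{N-n_1}$. The latter has density at most $N^{-a}$. Hence, up to a negligible term,
\begin{equation}\label{des}
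|P(R^*\le0)-P(R^*\le G)|\le2P(\mathcal T)+E\big[\Xi+N^{-1/10};\ |R_k^\circ|\le N^{5a}\big].
\end{equation}
If $\varphi$ is the conditional characteristic function of $V$, Esseen's smoothing inequality gives
\begin{equation}\label{ess}
\Xi\le CN^{2a}\int_{|\xi|\le N^{6a}}|\xi\varphi(\xi)|\,d\xi+CN^{-7a}.
\end{equation}

\emph{Step 3: no arithmetic obstruction.} We claim that, for each fixed central index $i$ and real $|z|\le N^{6a}$,
\begin{equation}\label{ar}
\mathfrak d(zU_i^\circ)^2\succ b\min(z^2,N^{-4a}).
\end{equation}
For $|z|\le N^{-2a}$ this follows from \eqref{d1} and Lemma~\ref{l2}. For larger $|z|$ we symmetrize, in the spirit of G\"otze (1979).

Take an interval of $p=\lfloor N^{1-4a}/(4z^2)\rfloor\ge\sqrt N$ indices on the longer side of $i$, avoiding the last $n_1$ indices. Let $U'$ and $U''$ be copies of $U_i^\circ$ that share the innovations outside this interval and use independent ones inside it. By conditional independence, Jensen's inequality and subadditivity,
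$$P\{\mathfrak d(zU_i^\circ)\le u\}^2\le P\{\mathfrak d(y)\le2u\},\qquad y=z(U'-U'').$$
We have $|y|\prec N^{-2a}$, while \eqref{sb} gives $\sigma(y)\succ N^{-2a}$. So \eqref{d1} yields $\mathfrak d(y)^2\succ bN^{-4a}$, which proves \eqref{ar}.

By \eqref{d2}, $|\varphi(\xi)|\le\exp\{-cn_1\mathfrak d(\xi t_kU_k^\circ)^2/b\}$. Combine \eqref{ar} with a union bound over central indices and Fubini's theorem. On the event that $k$ is central, the range $|\xi|\ge N^{-4a+\varepsilon}$ contributes negligibly to \eqref{ess}, so $\Xi\prec N^{-6a}$. By \eqref{win} and \eqref{tie}, the right side of \eqref{des} is $O(N^{-1/2-c})$.

This proves Proposition~\ref{p1}. Theorem~\ref{th1} follows from it, from Lemma~\ref{l3} and the paragraph after it, and from the inequality $\mu(1)>0$ proved below. \qed

\subsection{Proofs of Theorems \ref{th2} and \ref{th3}}
Write $[A]=|\tr A|+\|A\|_{\HS}$, and define
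$$\mathcal L(A)=\frac12E\int_0^{\tau\wedge1}\D^2v(t,B_t)[A]\,dt.$$
By Lemmas \ref{l1} and \ref{l2}(b), $|\mathcal L(A)|\le C[A]$.

\begin{lemma}\label{l7}
Let $B'$ be a bridge with covariance $\Sigma'$, where $[\Sigma'-\Sigma]\le N^{-1/2+o(1)}$. Let $c_1>0$ and $N^{-1/2}\le\delta\le N^{-c_1}$. Put $f(t,\nu)=e_1+e_2t(1-t)+e_3\kappa(\nu)$ with $|e_i|\le\delta$. Let $f'$ be continuous, with $|f'|\le1/4$ everywhere and $|f'-f|\le\delta N^{-c_1}$ where $\sigma(\nu)\ge N^{-c_1}$. Then
$$P\big\{|B'_t|<1+f'(t,B'_t/|B'_t|)\ \text{for all }t\big\}=F(1)+\mathcal L(\Sigma'-\Sigma)+\mu(f)+O(\delta N^{-c}).$$
\end{lemma}

\begin{proof}
Lemma~\ref{l2}(b) holds along $B'$, since $P_d\Sigma'P_d\ge\rho_dP_d/2$ for fixed $d$ and large $N$. Let $\tau'$ be the first time the inequality fails. Apply It\^o's formula to $v(t,B'_t)$, stopping also on the negligible event that the derivatives become large. Before $\tau'$ we have $\mathcal Av\prec\delta^2$. The probability therefore equals
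$$F(1)+\frac12E\int_0^{\tau'\wedge1}\D^2v(t,B'_t)[\Sigma'-\Sigma]\,dt-E[v(\tau',B'_{\tau'});\tau'<1]+O(\delta N^{-c}).$$
At time $\tau'$ we have $v=-|\D v|f+O_\prec(\delta N^{-c})$.

Both covariances are positive, so $\|\Sigma'-\Sigma\|_{\tr}\le C\sqrt d\,[\Sigma'-\Sigma]+2\sum_{j>d}\rho_j$ for every $d$. The last sum decays polynomially by Assumptions \ref{a1} and \ref{a2}. The Powers--St\o rmer inequality thus couples $B'$ and $B$ within $N^{-c}$. By Lemma~\ref{l2}(d), the exit times and positions are within $N^{-c}$ of each other, except with probability $O(N^{-c})$. Replace $B'$ by $B$ in both expectations, using Lemma~\ref{l3}(c) and the H\"older bound for $\D^2v$ from the proof of Lemma~\ref{l5}.
\end{proof}

Taking $\Sigma'=\Sigma$ and $f'=f=\pm N^{-1/2}$ shows that both one-sided derivatives of the log-concave function $F$ at 1 equal $\mu(1)$. This number is positive, since $\log F$ is concave, negative and tends to zero.

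\begin{proof}[Proof of Theorem \ref{th2}]
Assumption~\ref{a3} gives $\bar\rho=N^{-\beta(\gamma-1)+o(1)}$ and $\rho_{D_\rho+1}\le\bar\rho N^{-c}$. Gaussian concentration on a fine grid then gives, uniformly in $t$,
$$|B_t|^2-|P_{D_\rho}B_t|^2=\bar\rho\,t(1-t)+O_\prec(\bar\rho N^{-c}).$$
Apply Lemma~\ref{l7} with $\Sigma'=\Sigma$, $e_2=\bar\rho/2$ and $e_3=0$. It shows that
$$(x_N-1)\mu(1)=-\tfrac12\bar\rho\,\mu\big(t(1-t)\big)+o(\bar\rho+N^{-1/2}).$$
If $\beta(\gamma-1)\ge1/2$, apply Proposition~\ref{p1} with $h=\sqrt N(x_N-1)$. Otherwise $N^{-1/2}=o(\bar\rho)$, and the result follows from Theorem~\ref{th1} at $x_N$ and from $F'(1)=\mu(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Put $V_i=X_i\otimes X_i+\sum_{l=1}^\ell(X_i\otimes X_{i-l}+X_{i-l}\otimes X_i)$. In trace norm,
$$\widehat\Sigma-\Sigma=\mathcal V+O_\prec(N^{-1}),\qquad\mathcal V=\frac1N\sum_{i=1}^N(V_i-EV_i).$$
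Indeed, the bias and the end terms are of this order. By Lemma~\ref{l2}(a), a mean over any $p$ consecutive indices is $\prec p^{-1/2}$ and a sum over them is $\prec p^{1/2}$. So either form of centering also costs $O_\prec(N^{-1})$.

Let $d=\lceil N^{1/(4\gamma)}\rceil$ and $\mathcal V'=\mathcal V-P_d\mathcal VP_d$. Pinelis' inequality and Assumption~\ref{a2} give $[\mathcal V]\prec N^{-1/2}$ and $[\mathcal V']\prec N^{-1/2-c}$. Since $\rho_d\ge N^{-1/3}$, w.o.p.~we can add a multiple of $P_d$ to $\Sigma+P_d\mathcal VP_d$ and obtain a positive operator with trace $\tr\widehat\Sigma$. Its Hilbert--Schmidt distance from $\widehat\Sigma$ is $\prec N^{-1/2-c}$. But $\widetilde\Sigma$ is the Hilbert--Schmidt projection of $\widehat\Sigma$ on $\{A\ge0:\tr A\le\tr\widehat\Sigma\}$, and it has the same trace. Hence
$$[\widetilde\Sigma-\Sigma-\mathcal V]\prec N^{-1/2-c}.$$

Next consider $\hat\kappa$, with $n=\lceil N^{1/10}\rceil$. Both averaged quantities are functions of the vector $(s_1,\ldots,s_n)$ of a run. They are bounded by $Cn^2m^2$ and are $Cnm$-Lipschitz on its range. The odd runs are independent, and so are the even runs. Maurer's (2016) inequality bounds the Rademacher average of an $A$-Lipschitz function of a vector by $\sqrt2A$ times the Rademacher average taken with a separate sign for each coordinate. The coordinates are linear in $\nu$, so the expected error of each average, uniformly in $\nu$, is $O(n^3m^2N^{-1/2})$. By McDiarmid's inequality the error is $\prec N^{-1/5}$, and subtracting the sample mean costs less.

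Now \eqref{pz} and Lemma~\ref{l3}(c) give $c_1>0$ such that, w.o.p., $|\hat\kappa-\kappa|\le N^{-c_1}$ wherever $\sigma(\nu)\ge N^{-c_1}$. Also $\hat\kappa$ is continuous, and $\sup|\hat\kappa|=o(\sqrt N)$.

Apply Lemma~\ref{l7} conditionally on the data, with $f'=e_1$ and with $f'=e_1+N^{-1/2}\hat\kappa$. Solving for the quantiles gives
$$\hat x=1-\frac{\mathcal L(\mathcal V)}{\mu(1)}+O_\prec(N^{-1/2-c}),\qquad\hat x^{\rm cor}=\hat x-\frac{\mu(\kappa)}{\mu(1)\sqrt N}+O_\prec(N^{-1/2-c}).$$
Enlarge $m$, and apply Proposition~\ref{p1} with $h_i=-\mathcal L(V_i-EV_i)/\mu(1)$. The choice $h_0=0$ gives (a), and $h_0=-\mu(\kappa)/\mu(1)$ gives (b).
\end{proof}

\section*{References}
\small
\setlength{\parskip}{0.3em}
Aue, A., Rice, G.~and S\"onmez, O.~(2018). Detecting and dating structural breaks in functional data without dimension reduction. \emph{J.~R.~Stat.~Soc.~B} 80.

Bentkus, V.~and G\"otze, F.~(1997). Uniform rates of convergence in the CLT for quadratic forms in multidimensional spaces. \emph{Probab.~Theory Related Fields} 109.

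Berkes, I., Horv\'ath, L.~and Rice, G.~(2013). Weak invariance principles for sums of dependent random functions. \emph{Stochastic Process.~Appl.} 123.

Berkes, I., Liu, W.~and Wu, W.~B.~(2014). Koml\'os--Major--Tusn\'ady approximation under dependence. \emph{Ann.~Probab.} 42.

Chernozhukov, V., Chetverikov, D.~and Kato, K.~(2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann.~Statist.} 41.

Fuh, C.-D.~(1997). Corrected diffusion approximations for ruin probabilities in a Markov random walk. \emph{Adv.~Appl.~Probab.} 29.

Gobet, E.~and Menozzi, S.~(2010). Stopped diffusion processes: boundary corrections and overshoot. \emph{Stochastic Process.~Appl.} 120.

G\"otze, F.~(1979). Asymptotic expansions for bivariate von Mises functionals. \emph{Z.~Wahrsch.~Verw.~Gebiete} 50.

Jiao, S., Frostig, R.~D.~and Ombao, H.~(2020). Break point detection for functional covariance. arXiv:2006.13887.

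Jirak, M.~(2018). Rate of convergence for Hilbert space valued processes. \emph{Bernoulli} 24.

Kohn, J.~J.~and Nirenberg, L.~(1967). Degenerate elliptic-parabolic equations of second order. \emph{Comm.~Pure Appl.~Math.} 20.

Kutta, T.~and Kokoszka, P.~(2025). Prokhorov metric convergence of the partial sum process for reconstructed functional data. arXiv:2506.21172.

Lieberman, G.~M.~(1996). \emph{Second Order Parabolic Differential Equations}. World Scientific.

Maurer, A.~(2016). A vector-contraction inequality for Rademacher complexities. \emph{Algorithmic Learning Theory}.

Mies, F.~and Steland, A.~(2023). Sequential Gaussian approximation for nonstationary time series in high dimensions. \emph{Bernoulli} 29; arXiv:2203.03237.

Nagaev, S.~V.~(1970). On the convergence speed of distribution of maximum sums of independent random variables. \emph{Teor.~Veroyatnost.~i Primenen.} 15.

Pinelis, I.~(1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann.~Probab.} 22.

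Sharipov, O., Tewes, J.~and Wendler, M.~(2016). Sequential block bootstrap in a Hilbert space with application to change point analysis. \emph{Canad.~J.~Statist.} 44.

Siegmund, D.~(1979). Corrected diffusion approximations in certain random walk problems. \emph{Adv.~Appl.~Probab.} 11.

Siegmund, D.~(1985). \emph{Sequential Analysis: Tests and Confidence Intervals}. Springer.

\end{document}
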